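# A classification of the systems of standard and conjugate Riccati inequalities that reduce to the compact form

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix inequality behind the discrete-time algebraic Riccati equation has a frequency test, and so does the one behind its conjugate version. We determine which other systems behave in this way. We consider finite systems of strict linear matrix inequalities in Hermitian unknowns, with terms $\pm E^HXE$ and $\pm E^H\overline XE$. The pattern of terms is fixed, while the coefficient matrices are independent and of arbitrary size. We prove that four properties of a pattern are equivalent:

- its systems can be transformed to one standard Riccati inequality of polynomial size with one extra scalar parameter;
- infeasibility always has a certificate of bounded rank;
- feasibility thresholds for rational data have polynomially bounded algebraic degree;
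- a combinatorial elimination leaves only constant inequalities and independent copies of three systems: the standard Riccati inequality, the conjugate Riccati inequality, and two lower with two upper bounds on one unknown.

Such patterns have a test in one frequency variable and are decided exactly in polynomial time. Every other balanced pattern is as hard as general strict semidefinite feasibility. A pattern is balanced, for instance, if each unknown has equally many positive and negative terms. The hard cases include the existence of a common solution of two Riccati inequalities and of a real solution of one.

## 1. Introduction

The discrete-time algebraic Riccati equation (DARE) in compact form,
$$X=H+A^HX(I+GX)^{-1}A, \tag{1.1}$$
has a well-developed solvability theory [12]. Lin and Chiang [13] studied the conjugate equation (CDARE)
$$X=H+A^H\overline X(I+G\overline X)^{-1}A, \tag{1.2}$$
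together with a variant with a minus sign, which is not treated here. For $G,H>0$ they showed that two steps of (1.2) give an equation of the form (1.1). They then used a semigroup property to solve it with any order of convergence; see also [14].

The hypothesis $H>0$ can be read as the solvability of an inequality. Write $X^{[0]}=X$ and $X^{[1]}=\overline X$. For $G>0$ and Hermitian $H$, put
$$\mathcal F(X)=H+A^HX^{[c]}(I+GX^{[c]})^{-1}A .$$
The shift $X=X_0+W$ turns $X=\mathcal F(X)$ into an equation of the same kind for $W$, with
$$G_0=(G^{-1}+X_0^{[c]})^{-1},\qquad A_0=G_0G^{-1}A,\qquad H_0=\mathcal F(X_0)-X_0 .$$
By a Schur complement, $G_0,H_0>0$ holds exactly when $X_0$ solves
$$\begin{bmatrix}H+A^HG^{-1}A-X&A^HG^{-1}\\ G^{-1}A&G^{-1}+X^{[c]}\end{bmatrix}>0 . \tag{1.3}$$
We call (1.3) the *standard* ($c=0$) or *conjugate* ($c=1$) *Riccati inequality*.

The passage from (1.2) to (1.1) raises the question of how far such transformations go. We answer it for all systems
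$$M_v+\sum_{t:\,v(t)=v}\varepsilon_t\,E_t^HX_{j(t)}^{[c_t]}E_t>0\qquad\text{for every }v . \tag{1.4}$$
Here $v$, $j$ and $t$ run over finite sets of inequalities, Hermitian unknowns and terms. Each term $t$ has an inequality $v(t)$, an unknown $j(t)$, a sign $\varepsilon_t=\pm1$ and a flag $c_t\in\mathbb Z_2$. These data form the *pattern* $\Pi$. A *system with pattern $\Pi$* is any choice of orders $n_v,m_j\ge0$, Hermitian matrices $M_v\in\mathbb C^{n_v\times n_v}$ and matrices $E_t\in\mathbb C^{m_{j(t)}\times n_{v(t)}}$. Continuous-time terms are included, since $E^HXF+F^HXE$ is a difference of two congruences.

Let $T_j^+$ and $T_j^-$ be the sets of positive and negative terms of $X_j$. We assume throughout that both are nonempty. An unknown with terms of one sign only can be taken to be a large multiple of $\pm I$, which just restricts the inequalities to the kernels of its coefficients.

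The following patterns are called *basic*, as are those obtained from them by conjugating the unknown or a whole inequality:
$$\begin{aligned}
&\text{(B0)}&&M>0;\\
&\text{(B1)}&&M+E^HXE-F^HXF>0;\\
&\text{(B2)}&&M+E^H\overline XE-F^HXF>0;\\
&\text{(B3)}&&M_k+E_k^HXE_k>0\ \ (k=1,2),\qquad M_k-E_k^HXE_k>0\ \ (k=3,4).
\end{aligned}$$
Our main result, Theorem 4.5, says that this list is complete. A pattern can be transformed to the compact form, in the sense of property (C) in Section 2, if and only if a simple elimination turns it into a disjoint union of basic patterns. The same patterns are characterized by certificates of bounded rank and by thresholds of polynomial algebraic degree. No complexity assumption is involved. Theorem 4.6 adds that every other balanced pattern encodes all strict linear matrix inequalities.

The tests for the basic patterns are essentially known. For (B1) the test is the Kalman–Yakubovich–Popov lemma, and our passage from equal Gram matrices to a unitary map is taken from Rantzer's proof [18]; see also [5]. For $X+A^H\overline X^{-1}A=I$ a numerical radius criterion is given in [21], and maximal solutions of CDAREs are studied in [6]. A version of (B3) with identity coefficients was solved by Wolf, Pérez-García and Fernández [20] through the two-projection theorem. Inequalities of that shape also occur in [7].

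Some individual failures are known as well. Scalar frequencies do not suffice for two repeated uncertainty blocks [15], while operator frequencies do [2]. Kavruk [9] separated two upper bounds from three in $C^*$-algebras. Our representations are close to those of separated graphs [1], and the packing of many operators into two self-adjoint ones is due to Kruglyak and Samoilenko [11]. Theorem 4.6 is a semidefinite analogue of Itai's theorem that two-commodity flow is as hard as linear programming [8]. To our knowledge, the classification and the equivalence with general semidefinite feasibility are new.

Section 2 describes the certificates of infeasibility and the elimination. Section 3 treats the patterns that can be transformed. Section 4 treats all others and proves the main theorems. Examples and concluding remarks are in Sections 5 and 6, and two longer proofs are in the Appendix.

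We write $A^H$ for the conjugate transpose of a matrix and $a^*$ for the adjoint of an operator. The *size* of a system is $s=\sum n_v+\sum m_j$. Data are *rational* if their entries lie in $\mathbb Q(\mathrm i)$. The pattern is always fixed, and constants and polynomials may depend on it. We use Finsler's lemma: $M$ is positive definite on $\ker C$ if and only if $M+\tau C^HC>0$ for some $\tau$, and then for all large $\tau$.

## 2. Solvability properties

### 2.1. Certificates and representations

For a system (1.4), let $\mathcal K$ be the cone of tuples $Z=(Z_v)$ with $Z_v\ge0$ and
$$\sum_{t\in T_j^+}\bigl(E_tZ_{v(t)}E_t^H\bigr)^{[c_t]}=\sum_{t\in T_j^-}\bigl(E_tZ_{v(t)}E_t^H\bigr)^{[c_t]}\qquad\text{for every }j. \tag{2.1}$$
A *certificate* is a nonzero $Z\in\mathcal K$ with $\sum_v\operatorname{tr}(M_vZ_v)\le0$. Its *rank* is $\max_v\operatorname{rank}Z_v$.

**Lemma 2.1.** *The system (1.4) is infeasible if and only if it has a certificate.*

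*Proof.* Equation (2.1) says that the functional $(S_v)\mapsto\sum_v\operatorname{tr}(S_vZ_v)$ is constant on the affine space of left-hand sides of (1.4). Hence a certificate excludes a solution.

If there is no solution, this affine space misses the open convex cone of positive definite tuples. Some nonzero functional is then nonnegative on the cone and nonpositive on the affine space. It is therefore constant on that space, and it gives a certificate. ∎

A *rational family* is a system with rational $E_t$ and constant terms $M_v+\lambda N_v$, where $M_v,N_v$ are rational Hermitian matrices and $\lambda\in\mathbb R$. The feasible values of $\lambda$ form an open interval, possibly empty. Its finite endpoints are the *thresholds* of the family. We study three properties of a pattern.

- **(C) Compact form.** There is a polynomial $p$ such that every rational family of size $s$ has square matrices $A(\lambda,\tau)$ and $H(\lambda,\tau)=H(\lambda,\tau)^H$ with the following properties. Their order is at most $p(s)$. Their entries are polynomials over $\mathbb Q(\mathrm i)$ of degree at most $p(s)$ in the real variables $\lambda,\tau$. The family is feasible at $\lambda$ if and only if, for some $\tau$, the standard inequality (1.3) with $G=I$ is feasible.
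- **(R) Bounded rank.** There is a number $R$ such that every infeasible system has a certificate of rank at most $R$.
- **(D) Polynomial degree.** There is a polynomial $p$ such that every threshold of a rational family of size $s$ is algebraic over $\mathbb Q$ of degree at most $p(s)$.

We now describe $\mathcal K$ by unitary maps. Hilbert spaces are separable, with inner products linear in the first argument. Put $\mathcal H^{[0]}=\mathcal H$. Let $\mathcal H^{[1]}$ be the conjugate space, which has the same vectors but conjugated scalar multiplication and inner product.

A column $\xi\in\mathcal H^n$ has the Gram matrix $\operatorname{Gr}(\xi)=(\langle\xi_a,\xi_b\rangle)_{a,b}$, and $\operatorname{Gr}(E\xi)=E\operatorname{Gr}(\xi)E^H$. Reading the same vectors in $\mathcal H^{[1]}$ conjugates their Gram matrix.

A *representation* of $\Pi$ consists of Hilbert spaces $\mathcal H_v$ and unitary maps
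$$U_j:\mathcal H_j^+\to\mathcal H_j^-,\qquad \mathcal H_j^\pm=\bigoplus_{t\in T_j^\pm}\mathcal H_{v(t)}^{[c_t]} .$$
Two representations are *equivalent* if they differ by unitary identifications of the spaces $\mathcal H_v$. Direct sums are formed space by space.

For $f\in\mathcal H_{v(t)}$, let $[f]_t$ denote $f$ placed in the summand $t$. Given a system and columns $\xi_v\in\mathcal H_v^{n_v}$, put
$$\eta_j^\pm=\sum_{t\in T_j^\pm}[E_t\xi_{v(t)}]_t\in(\mathcal H_j^\pm)^{m_j}.$$
We call $\xi=(\xi_v)$ a *trajectory* if $U_j\eta_j^+=\eta_j^-$, entry by entry, for every $j$.

The pattern is *balanced* if there are positive integers $d_v$ with
$$\sum_{t\in T_j^+}d_{v(t)}=\sum_{t\in T_j^-}d_{v(t)}\qquad\text{for every }j .$$
This holds with $d_v=1$ if $|T_j^+|=|T_j^-|$ for all $j$. In particular, every system made of inequalities (1.3) has a balanced pattern.

**Lemma 2.2.** *The cone $\mathcal K$ consists of the tuples $(\operatorname{Gr}(\xi_v))$, where $\xi$ is a trajectory in some representation. If $\Pi$ is balanced, finite-dimensional representations suffice.*

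*Proof.* For $Z_v=\operatorname{Gr}(\xi_v)$, equation (2.1) reads $\operatorname{Gr}(\eta_j^+)=\operatorname{Gr}(\eta_j^-)$. This holds for trajectories.

Conversely, let $Z\in\mathcal K$. Take $\mathcal H_v=\ell^2$ and choose $\xi_v$ with Gram matrix $Z_v$. Then $\eta_j^+\mapsto\eta_j^-$ defines an isometry between the spans of the entries. It extends to a unitary map because both orthogonal complements have infinite dimension.

In the balanced case take instead $\dim\mathcal H_v=kd_v$ with $k$ large. Then $\mathcal H_j^+$ and $\mathcal H_j^-$ have the same finite dimension, and the isometry again extends. ∎

### 2.2. Elimination of an unknown

Call $j$ *eliminable* if it has a term $t_0$ that is its only term of that sign, and no other term of $j$ lies in the inequality $v_0=v(t_0)$. Let $T'$ be the set of the other terms of $j$, and put $e_{t'}=c_{t_0}+c_{t'}$ for $t'\in T'$.

An *elimination step* deletes $j$, its terms and $v_0$. Each remaining term $t$ of $v_0$ is replaced by terms $(t,t')$, one for each $t'\in T'$. The term $(t,t')$ has inequality $v(t')$, unknown $j(t)$, sign $\varepsilon_t$ and flag $c_t+e_{t'}$. When $E_{t_0}=I$, inequality $v_0$ is a one-sided bound on $X_j$, and the step substitutes this bound into the other inequalities.

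A pattern without eliminable unknowns is *reduced*. Each step removes one unknown, so repeated steps lead to a *reduced form* of $\Pi$. We call $\Pi$ **tame** if some reduced form is a disjoint union of basic patterns.

**Lemma 2.3.** *Let $\Pi'$ arise from $\Pi$ by one elimination step.*

(a) *$\Pi$ is balanced if and only if $\Pi'$ is.*

(b) *Every representation of $\Pi'$ extends to $\Pi$ by*
$$\mathcal H_{v_0}=\bigoplus_{t'\in T'}\mathcal H_{v(t')}^{[e_{t'}]},\qquad U_j=I. \tag{2.2}$$
*This extension respects direct sums, and every representation of $\Pi$ is equivalent to an extension.*

(c) *Every system or rational family with pattern $\Pi'$ can be converted into one with pattern $\Pi$ that has the same feasibility and at most proportional size. For rational data this takes polynomial time.*

*Proof.* (a) The balance equation of $j$ is $d_{v_0}=\sum_{t'}d_{v(t')}$. Substituting it into the other balance equations gives those of $\Pi'$.

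(b) With (2.2), the two spaces $\mathcal H_j^\pm$ coincide. For any other term $t$ of $v_0$, the summand $\mathcal H_{v_0}^{[c_t]}$ is the sum of the summands of the terms $(t,t')$. So the other unitary maps can be kept unchanged. Conversely, in any representation of $\Pi$ the map $U_j^{\pm1}$ identifies $\mathcal H_{v_0}$ with the sum in (2.2), and that sum does not involve $\mathcal H_{v_0}$.

(c) Put $n_{v_0}=m_j=\sum_{t'}n_{v(t')}$, $M_{v_0}=0$ and $E_{t_0}=I$. Let $E_{t'}$ be the inclusion of the block $t'$. For the other terms $t$ of $v_0$, let $E_t$ be the block row $\bigl[E_{(t,t')}^{[e_{t'}]}\bigr]_{t'\in T'}$. Keep all other data.

Equation (2.1) for $j$ now says $Z_{v_0}=\bigoplus_{t'}Z_{v(t')}^{[e_{t'}]}$. After this substitution the other equations (2.1) are those of the given system. Thus the certificates of the two systems correspond, and Lemma 2.1 applies. ∎

## 3. Frequency test and transformation to the compact form

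Let $R_\theta=\begin{bmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{bmatrix}$. We attach to each basic pattern a family of representations $\pi_\theta$, $\theta\in[0,2\pi]$:

- for (B0), $\mathcal H=\mathbb C$;
- for (B1), $\mathcal H=\mathbb C$ and $U=e^{\mathrm i\theta}$;
- for (B2), $\mathcal H=\mathbb C^2$ and $Uf=R_\theta\overline f$;
- for (B3), all four spaces are $\mathbb C$ and $U=R_\theta$.

Conjugating an inequality only replaces its space by the conjugate space. Conjugating the unknown leaves the map $U$ unchanged.

Now let $\Pi$ be tame. Use $\pi_\theta$ on every component of its reduced form and extend by (2.2). The resulting representation of $\Pi$ is again called $\pi_\theta$. Its spaces are finite-dimensional and do not depend on $\theta$.

**Lemma 3.1.** *Every finite-dimensional representation of a tame pattern is a direct sum of representations, each equivalent to a direct summand of some $\pi_\theta$.*

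*Proof.* By Lemma 2.3(b) it suffices to treat the basic patterns. The case (B0) is trivial, and (B1) is the spectral theorem.

For (B3) we use the CS decomposition [16]. By unitary changes of basis in the four spaces, a unitary $2\times2$ block matrix becomes a direct sum of rotations $R_\theta$ and of $1\times1$ blocks joining one source space to one target space. The latter are summands of $R_0$ or $R_{\pi/2}$.

For (B2), $U$ is an antiunitary map of $\mathcal H$, and we derive Wigner's normal form [19]. Take a unit vector $f$ with $U^2f=\mu f$.

If $\mu=1$, then $f+Uf$ or $\mathrm if$ is a nonzero fixed vector of $U$. It spans a copy of a summand of $\pi_0$.

If $\mu\ne1$, then $\langle f,Uf\rangle=\langle U^2f,Uf\rangle=\mu\langle f,Uf\rangle$, so $f$ and $Uf$ are orthonormal. Their span is invariant, and the action of $U$ on it is determined by $\mu$. In $\pi_\theta$ we have $U^2=R_{2\theta}$, so this span is a copy of $\pi_\theta$ when $e^{2\mathrm i\theta}=\mu$.

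In both cases the orthogonal complement is invariant, and we conclude by induction. ∎

**Theorem 3.2.** *A system with a tame pattern is feasible if and only if*
$$q(\xi):=\sum_v\operatorname{tr}\bigl(M_v\operatorname{Gr}(\xi_v)\bigr)>0$$
*for every $\theta$ and every nonzero trajectory $\xi$ in $\pi_\theta$. In particular, tame patterns have property* (R).

*Proof.* A nonzero trajectory with $q\le0$ gives a certificate.

Conversely, suppose that there is a certificate. Basic patterns are balanced, so $\Pi$ is balanced by Lemma 2.3(a). By Lemma 2.2 the certificate comes from a trajectory in a finite-dimensional representation. Decompose this representation by Lemma 3.1. The components of the trajectory are trajectories, and their Gram matrices add up to the certificate. Hence some nonzero component has $q\le0$. It can be viewed as a trajectory in some $\pi_\theta$, and it gives a certificate of rank at most $\max_v\dim\mathcal H_v$. ∎

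Apply the theorem to the system $\begin{bmatrix}Q-Y&A^H\\A&Y\end{bmatrix}>0$ of type (B1). Its trajectories are the pairs $(x,zx)$ with $|z|=1$. With $Y=I+X$ and $Q=H+I+A^HA$, we recover the classical criterion
$$\text{(1.3) with }c=0,\ G=I\text{ is feasible}\iff Q+zA+\bar zA^H>0\ \text{ for all }|z|=1. \tag{3.1}$$

**Theorem 3.3.** *Every tame pattern has property* (C), *with matrices of order $O(s)$ and entries of degree at most two. They can be computed in polynomial time.*

*Proof.* Using the spaces of $\pi_\theta$, identify $\prod_v\mathcal H_v^{n_v}$ with $\mathbb R^N$, where $N=O(s)$. Consider the real quadratic form
$$\Phi_{\tau,\theta}(\xi)=q(\xi)+\tau\sum_j\|U_j(\theta)\eta_j^+-\eta_j^-\|^2 .$$
We claim that the system is feasible if and only if, for some $\tau$, this form is positive definite for all $\theta$.

The sum vanishes on trajectories, so sufficiency follows from Theorem 3.2. If no $\tau$ works, there are unit vectors $\xi^{(k)}$ and angles $\theta_k$ with $\Phi_{k,\theta_k}(\xi^{(k)})\le0$. A limit point is a nonzero trajectory with $q\le0$. This proves the claim.

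Since $U_j(\theta)$ is unitary,
$$\|U_j(\theta)\eta_j^+-\eta_j^-\|^2=\|\eta_j^+\|^2+\|\eta_j^-\|^2-2\operatorname{Re}\langle U_j(\theta)\eta_j^+,\eta_j^-\rangle .$$
In real coordinates the entries of $U_j(\theta)$ are $0$, $\pm1$, $\pm\cos\theta$ or $\pm\sin\theta$. Thus $\Phi_{\tau,\theta}$ has a real symmetric matrix
$$Q+\tau(S_1\cos\theta+S_2\sin\theta)=Q+e^{\mathrm i\theta}A+e^{-\mathrm i\theta}A^H,\qquad A=\tfrac\tau2(S_1-\mathrm iS_2).$$
Here $S_1,S_2$ are rational and $Q$ is affine in $(\lambda,\tau)$ with rational coefficients. Put $H=Q-I-A^HA$ and apply (3.1). ∎

We next use quantifier elimination with a fixed number of variables.

**Lemma 3.4** ([3, Chapters 11 and 14]). *For every $\ell$ there is a number $\kappa$ with the following property. Consider a prenex formula over $\mathbb R$ with $\ell$ variables, built from at most $D\ge2$ polynomials over $\mathbb Q$ of degree at most $D$. It is equivalent to a quantifier-free formula in polynomials over $\mathbb Q$ of degree at most $D^\kappa$. This formula can be computed in time polynomial in $D$ and the length of the input.*

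If such a formula defines a subset of $\mathbb R$, each boundary point is a root of one of the nonzero polynomials produced. It therefore has degree at most $D^\kappa$.

**Corollary 3.5.** *Each of* (C) *and* (R) *implies* (D). *For a tame pattern, feasibility of rational systems is decidable in polynomial time.*

*Proof.* Assume (C). By (3.1), feasibility at $\lambda$ means that there is a $\tau$ such that, for all $z=z_1+\mathrm iz_2$ with $z_1^2+z_2^2=1$, the leading principal minors of $Q+zA+\bar zA^H$ are positive. This formula has four variables, and its polynomials are polynomially bounded in number and degree. Lemma 3.4 gives (D). For a tame pattern the minors can be computed in polynomial time by interpolation, which gives the last assertion.

Assume (R). Write a certificate as $Z_v=W_vW_v^H$ with $W_v\in\mathbb C^{n_v\times R}$, and form the block rows $L_j^\pm=\bigl[(E_tW_{v(t)})^{[c_t]}\bigr]_{t\in T_j^\pm}$. Equation (2.1) says $L_j^+(L_j^+)^H=L_j^-(L_j^-)^H$. This holds if and only if some matrix $K_j$ satisfies
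$$L_j^+K_j=L_j^-,\qquad L_j^-K_j^H=L_j^+ . \tag{3.2}$$
Indeed, (3.2) gives $L_j^-(L_j^-)^H=L_j^+K_j(L_j^-)^H=L_j^+(L_j^+)^H$. For the converse take $K_j=(L_j^+)^\dagger L_j^-$, where $\dagger$ denotes the pseudoinverse.

The total number of entries of $K=(K_j)$ depends only on $R$ and $\Pi$. For fixed $K$, (3.2) is a real linear system $C(K)w=0$ in the real coordinates $w$ of $(W_v)$, and $C(K)$ is affine in the real coordinates of $K$. Let $\mathcal M(\lambda)$ be the matrix of the quadratic form $\sum_v\operatorname{tr}((M_v+\lambda N_v)W_vW_v^H)$. By Lemma 2.1 and Finsler's lemma, the family is feasible at $\lambda$ if and only if
$$\forall K\ \exists\tau:\quad \mathcal M(\lambda)+\tau\,C(K)^TC(K)>0 .$$
Expressing positivity by minors and applying Lemma 3.4 gives (D). ∎

## 4. The patterns that cannot be transformed

Consider a reduced pattern. Call an unknown *bilateral* if it has at least two terms of each sign.

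Any other unknown has a term that is alone with its sign. Since the unknown is not eliminable, it has a term of the opposite sign in the same inequality. We fix such a pair and call its members the *head* and the *partner*. Such an unknown is *branching* if it has at least three terms.

A term is *active* if it is a head or belongs to a bilateral unknown. The pattern is *crowded* if some inequality contains two active terms, or if some bilateral unknown has at least five terms.

**Lemma 4.1.** *A reduced pattern that is not a disjoint union of basic patterns is crowded or has a branching unknown. A balanced reduced pattern has no branching unknown.*

*Proof.* Suppose that the pattern is not crowded and has no branching unknown. Then each unknown has either two terms in one inequality, or two positive and two negative terms in four different inequalities. Every inequality containing a term of an unknown also contains an active term of that unknown. Different unknowns therefore share no inequality, and the components are basic.

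For a branching unknown with head in $v$, the balance equation would equate $d_v$ with $d_v$ plus a positive number. ∎

### 4.1. Branching unknowns

**Lemma 4.2.** *Suppose that a reduced pattern has a branching unknown. For positive integers $a_1,\dots,a_k$ one can write down in polynomial time a rational family of size $O(k)$ that is feasible exactly for $\lambda<\sum_i\sqrt{a_i}$.*

*Proof.* Replacing the unknown $X$ by $-X$ if necessary, assume that its head is positive. Put $D=\operatorname{diag}(\sqrt{a_i})$, $P=(D^2+I)/2$, $S=(D^2-I)/2$ and $\mathbf 1=(1,\dots,1)^T$. Consider
$$\begin{bmatrix}P+X&S\\S&P-X\end{bmatrix}>0,\qquad -\lambda-\mathbf 1^TX\mathbf 1>0 . \tag{4.1}$$
The first inequality uses the head and the partner, and the second uses a third term. If all three terms lie in one inequality, take the direct sum of the two. All other coefficients and orders are zero.

The data are real, so the conjugate of a solution is a solution, and so is its real part. We may therefore take $X$ real and ignore the flags.

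Let $T=(I-D)(I+D)^{-1}$. Then $\|T\|<1$ and $P+2ST+PT^2=D-TDT$. Multiplying the first inequality by $[\,I\ \ T\,]$ on the left and by its transpose on the right gives
$$(X+D)-T(X+D)T>0 .$$
Hence $X+D>0$, and so $\lambda<\mathbf 1^TD\mathbf 1$. Conversely, $X=-(1-\delta)D$ satisfies the first inequality for every $\delta\in(0,1)$. ∎

### 4.2. Crowded patterns

Let $t,t'$ be terms of one unknown $j$ with opposite signs. In a representation, let $u_{t't}:\mathcal H_{v(t)}\to\mathcal H_{v(t')}$ be the corresponding block of $U_j$ if $t$ is positive, and of $U_j^{-1}$ if $t$ is negative.

The maps $u_{t't}$ and $u_{tt'}$ are both linear or both antilinear. They are transposes of each other for the real inner products. Therefore the expressions
$$u_{tt'}u_{t't}\qquad\text{and, if }v(t)=v(t'),\qquad \tfrac14\bigl(2I+u_{t't}^2+u_{tt'}^2\bigr) \tag{4.2}$$
are complex-linear and self-adjoint on $\mathcal H_{v(t)}$ in every representation. As in [13], the conjugation disappears after two steps.

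**Lemma 4.3.** *Suppose that a reduced pattern is crowded. Then there are an inequality $v$ and two expressions $x,y$ of the form (4.2), acting on $\mathcal H_v$, with the following property. Let $x_0,y_0$ be any self-adjoint operators on a finite-dimensional space $\mathcal L$ with spectra in $[0,\frac12]$. Then there is a representation with $\mathcal L\subset\mathcal H_v$, $x|_{\mathcal L}=x_0$ and $y|_{\mathcal L}=y_0$.*

Two unconstrained self-adjoint operators are enough to express arbitrary linear conditions on a Gram matrix. This gives the next theorem. Both proofs are in the Appendix.

**Theorem 4.4.** *Suppose that a reduced pattern is crowded, and let $F_1,\dots,F_m\in\mathbb C^{n\times n}$ be Hermitian. There are coefficients $E_t$, of size polynomial in $n+m$, and an inequality $v$ with the following property. The map sending $Z$ to the leading $n\times n$ block of $Z_v$ takes $\mathcal K$ onto*
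$$\mathcal C=\{Z_0\ge0:\ \operatorname{tr}(F_iZ_0)=0,\ i=1,\dots,m\},$$
*and it takes only $0$ to $0$. For rational $F_i$, the $E_t$ are rational and computable in polynomial time.*

Given a Hermitian matrix $F_0$, take $M_v=F_0\oplus0$ and let all other constant terms vanish. The system then has a certificate exactly when some nonzero $Z_0\in\mathcal C$ has $\operatorname{tr}(F_0Z_0)\le0$. By the separation argument of Lemma 2.1, the system is feasible if and only if
$$F_0+w_1F_1+\dots+w_mF_m>0\qquad\text{for some }w\in\mathbb R^m. \tag{4.3}$$
Deciding (4.3) for rational data is the general problem of *strict semidefinite feasibility*; see [17] on the exact complexity of semidefinite programming.

We can now collect the results.

**Theorem 4.5.** *For every pattern $\Pi$ the following are equivalent:*

(a) *$\Pi$ is tame;*

(b) *every reduced form of $\Pi$ is a disjoint union of basic patterns;*

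(c) *$\Pi$ has the compact form property* (C);

(d) *$\Pi$ has the bounded rank property* (R);

(e) *$\Pi$ has the polynomial degree property* (D).

*If they hold, feasibility is decided by the one-parameter test of Theorem 3.2, and in polynomial time for rational data. If they fail, the problem of deciding $\sum_i\sqrt{a_i}>b$ for positive integers $a_i,b$ reduces in polynomial time to feasibility for $\Pi$.*

*Proof.* Clearly (b) implies (a). By Theorems 3.2 and 3.3, (a) implies (c) and (d). Each of these implies (e) by Corollary 3.5.

Suppose that (b) fails for some reduced form. We claim that this form has a rational family, of size polynomial in $k$ and computable in polynomial time, that is feasible exactly for $\lambda<\sum_{i\le k}\sqrt{a_i}$. If it has a branching unknown, use Lemma 4.2. Otherwise it is crowded by Lemma 4.1, and we apply Theorem 4.4 to
$$\bigoplus_{i=1}^k\begin{bmatrix}a_i&w_i\\w_i&1\end{bmatrix}\oplus\Bigl(\sum_iw_i-\lambda\Bigr)>0 .$$
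Here $\lambda$ occurs only in $F_0$, so the result is a rational family. Lemma 2.3(c) transfers the family to $\Pi$, which proves the last assertion.

Finally, let the $a_i$ be distinct primes. Square roots of distinct squarefree integers are linearly independent over $\mathbb Q$ [4]. Hence the threshold has the $2^k$ distinct conjugates $\sum_i\pm\sqrt{a_i}$, and (e) fails. ∎

**Theorem 4.6.** *Let $\Pi$ be balanced. If $\Pi$ is tame, feasibility of rational systems is decidable in polynomial time. Otherwise it is equivalent to strict semidefinite feasibility under polynomial-time many-one reductions. This equivalence also holds for every unbalanced pattern that has a crowded reduced form.*

*Proof.* The tame case is Corollary 3.5. If $\Pi$ is balanced and not tame, its reduced forms are crowded by Lemmas 2.3(a) and 4.1. Whenever a reduced form is crowded, Theorem 4.4 and Lemma 2.3(c) reduce (4.3) to feasibility for $\Pi$. Conversely, (1.4) is a special case of (4.3). ∎

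The hardness is not caused by degenerate coefficients $E_t$.

**Corollary 4.7.** *If $\Pi$ has a crowded reduced form, the equivalence in Theorem 4.6 already holds for the systems*
$$M_v+D_v(X)>0,\qquad D_v(X)=\bigoplus_{t:\,v(t)=v}\varepsilon_tX_{j(t)}^{[c_t]},\qquad M_v\ge0. \tag{4.4}$$

*Proof.* Problem (4.3) is equivalent to the homogeneous problem
$$w_0(F_0\oplus1)+\sum_iw_i(F_i\oplus0)>0 .$$
Our reduction turns this into a system with zero constant terms. That system has the form $\mathcal E_v^HD_v(X)\mathcal E_v>0$, where $\mathcal E_v$ stacks the matrices $E_t$ of inequality $v$.

If some $\mathcal E_v$ has a nonzero kernel, the system is infeasible. In that case we output the infeasible system (4.4) with all $m_j=1$ and $M_v=0$.

Otherwise the system says that $D_v(X)$ is positive definite on the range of $\mathcal E_v$. Let $M_v$ be the orthogonal projector onto the complement of that range, which is a rational matrix. By Finsler's lemma, the condition is equivalent to $\tau M_v+D_v(X)>0$ for all $v$ and some $\tau>0$. Replacing $X$ by $X/\tau$ gives (4.4). ∎

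## 5. Examples

In this section, *universal* means equivalent to strict semidefinite feasibility as in Theorem 4.6.

**Example 1 (coupled inequalities on a graph).** Suppose that every unknown has one positive and one negative term. Regard the inequalities as vertices and the unknowns as edges, and assume that the graph is connected. An elimination step contracts an edge that is not a loop. The reduced form therefore has one vertex, with one loop for each independent cycle.

A tree gives (B0). A graph with one cycle gives (B1) or (B2), according to whether the sum of the flags along the cycle is even or odd. A graph with two or more independent cycles is universal.

**Example 2 (the conjugate inequality needs rank two).** Let $J=R_{\pi/2}$ and consider
$$\begin{bmatrix}I-Y&J^T\\J&\overline Y\end{bmatrix}>0 .$$
A solution would satisfy $Y>0$ and $Y+J^T\overline Y^{-1}J<I$. This is impossible because $\operatorname{tr}Y+\operatorname{tr}Y^{-1}\ge4$.

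A rank-one element of $\mathcal K$ comes from a vector $(x,\omega\overline x)$ with $|\omega|=1$. Its cost is $\|x\|^2>0$, since $x^TJx=0$. So (B2) can require certificates of rank two, whereas rank one suffices for (B1) and (B3).

**Example 3 (common solutions).** Take two inequalities (1.3), each standard or conjugate, in the same unknown. The pattern is reduced and crowded. By Corollary 4.7 it is universal already in the form
$$M_k+\bigl(-X\oplus X^{[c_k]}\bigr)>0,\qquad M_k\ge0,\quad k=1,2 .$$
Replacing $X$ by $X+I$ makes the lower right block of each constant term positive definite. Each inequality then has exactly the form (1.3). Hence it is universal to decide whether two Riccati inequalities, with $G_k>0$ and Hermitian $H_k$, have a common solution.

**Example 4 (real solutions).** The standard and conjugate inequalities agree on real matrices. We show that deciding whether one inequality (1.3) with complex data has a real solution is universal.

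Take two standard inequalities as in Example 3. Form the standard inequality with data $A_1\oplus\overline A_2$, $G_1\oplus\overline G_2$, $H_1\oplus\overline H_2$. Write its unknown as
$$\Theta^HS\,\Theta,\qquad \Theta=\begin{bmatrix}I&I\\ \mathrm iI&-\mathrm iI\end{bmatrix}.$$
After congruence by $\Theta^{-1}\oplus\Theta^{-1}$, this is an inequality (1.3) in $S$.

If $S$ is a real solution, the diagonal blocks of $\Theta^HS\Theta$ have the form $X,\overline X$. Passing to principal submatrices shows that $X$ solves both given inequalities. Conversely, a common solution $X$ gives the real solution $S=\frac14\Theta(X\oplus\overline X)\Theta^H$.

**Example 5 (bounds).** Two lower and two upper bounds on $X$ form the tame pattern (B3). With three upper bounds, the problem of finding $X$ with
$$L_1,L_2<X<V_1,V_2,V_3$$
is universal by Corollary 4.7.

Adding one bound to a Riccati inequality gives a branching unknown, so (C), (R) and (D) all fail. Adding a two-sided bound $L<X<V$ gives a crowded pattern, and the problem is universal.

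## 6. Conclusion

We have determined all patterns (1.4) that can be transformed to the compact form in the sense of (C). After elimination, the standard Riccati inequality, its conjugate version and the four-bound system are the only nontrivial components. Conjugation never affects whether a pattern is tame, but it decides which of the two Riccati inequalities appears. Every balanced pattern outside this list is universal.

For unbalanced patterns that are not tame and have no crowded reduced form, we have proved the lower bounds of Theorem 4.5, but we do not know whether they are universal. The classification concerns strict inequalities with independent coefficients. Subclasses with relations among the coefficients may be easier than their pattern.

## Appendix

### A.1. The proof of Lemma 4.3

Take every space of the representation to be $\ell^2$, and embed $\mathcal L$ in $\mathcal H_v$. It suffices to prescribe each $U_j$ as a unitary map between finite-dimensional subspaces, since it can then be extended.

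A *fresh* vector is a unit vector orthogonal to $\mathcal L$ and to all fresh vectors chosen earlier in its space. When a term $t$ of $j$ is under discussion, $U$ denotes whichever of $U_j^{\pm1}$ is defined on the summand $t$.

*Case 1: an inequality $v$ contains two active terms.* We first show how one active term $t$ of $v$ realizes $x_0$. Choose an orthonormal eigenbasis of $x_0$. For each basis vector $e$, write the eigenvalue as $\cos^2\phi$ and proceed as follows.

If $t$ is a head with partner $t'$, let $x$ be the second expression in (4.2). With a fresh vector $f\in\mathcal H_v$, prescribe
$$U[e]_t=[\cos\phi\,e+\sin\phi\,f]_{t'},\qquad U[f]_t=[-\sin\phi\,e+\cos\phi\,f]_{t'} .$$
On the real span of $e$ and $f$, the map $u_{t't}$ is the rotation by $\phi$ and $u_{tt'}$ is its inverse. Hence
$$xe=\tfrac14(2+2\cos2\phi)e=\cos^2\phi\,e .$$

If $t$ belongs to a bilateral unknown, fix another term $\tilde t$ of the same sign and two terms $t',t''$ of the opposite sign. Let $x=u_{tt'}u_{t't}$. With fresh vectors $f_1,f_2,f_3$ in the appropriate spaces, prescribe
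$$U[e]_t=\cos\phi\,[f_1]_{t'}+\sin\phi\,[f_2]_{t''},\qquad U[f_3]_{\tilde t}=-\sin\phi\,[f_1]_{t'}+\cos\phi\,[f_2]_{t''} .$$
Then $u_{t't}e=\cos\phi\,f_1$ and $u_{tt'}f_1=\cos\phi\,e$, so again $xe=\cos^2\phi\,e$.

All coefficients here are real, so these computations hold for any flags. Since $x$ is complex-linear, $x|_{\mathcal L}=x_0$.

Now carry out the same construction for the second active term and $y_0$, obtaining $y$. If the two terms belong to different unknowns, the prescriptions concern different unitary maps. If they belong to the same unknown, that unknown is bilateral. Each prescription then uses $\mathcal L$ only in the summand of its own active term, and otherwise uses fresh vectors. The two prescriptions therefore involve orthogonal subspaces of $\mathcal H_j^+$ and of $\mathcal H_j^-$, and they are compatible.

*Case 2: a bilateral unknown has at least five terms.* It has three terms $t_1,t_2,t_3$ of one sign and two terms $t,\tilde t$ of the other. Put $v=v(t)$, $x=u_{tt_1}u_{t_1t}$ and $y=u_{tt_2}u_{t_2t}$.

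Let $z_0=I-x_0-y_0\ge0$. Choose linear isometries $\iota_k$ from $\mathcal L^{[c_t]}$ into the summands $t_k$, and let $\mathcal N$ be the sum of their ranges. The map
$$J=\iota_1x_0^{1/2}+\iota_2y_0^{1/2}+\iota_3z_0^{1/2}$$
is a linear isometry from $\mathcal L^{[c_t]}$ into $\mathcal N$. Prescribe $U[e]_t=Je$ for $e\in\mathcal L$. Let $U$ also map a subspace of the summand $\tilde t$ onto the orthogonal complement of the range of $J$ in $\mathcal N$.

For $g\in\mathcal N$, the $t$-component of $U^{-1}g$ is then $J^*g$. Hence $xe=J^*\iota_1x_0^{1/2}e=x_0e$, and likewise $ye=y_0e$. ∎

### A.2. The proof of Theorem 4.4

Fix $v,x,y$ as in Lemma 4.3.

*Step 1: programs are systems.* A *program* starts from input vectors $\zeta_1,\dots,\zeta_n\in\mathcal H_v$. Each instruction does one of three things: it applies $x$ or $y$ to an earlier vector, forms a linear combination of earlier vectors, or checks that such a combination is zero. A program can be run in every representation.

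We build coefficients $E_t$ whose trajectories are exactly the runs that pass all checks. The inputs are the first $n$ entries of $\xi_v$. Entries of the matrices $E_t$ that are not specified below are zero.

- To apply a block $u_{t't}$ to an existing entry $f$ of $\xi_{v(t)}$, add a new entry $f_{t''}$ to $\xi_{v(t'')}$ for each term $t''$ of $j=j(t)$ with sign opposite to that of $t$. Increase $m_j$ by one. In the new row, let $E_t$ select $f$ and let each $E_{t''}$ select $f_{t''}$. The trajectory equation for this row is
$$U_j^{\pm1}[f]_t=\sum_{t''}[f_{t''}]_{t''},$$
which says exactly that $f_{t''}=u_{t''t}f$ for each $t''$.
- To check that a linear combination of entries of $\xi_v$ vanishes, take any term $t$ of $v$ and increase $m_{j(t)}$ by one. In the new row, let $E_t$ form that combination.
- To form a linear combination, add a new entry to $\xi_v$ and check its defining equation.

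By (4.2), an application of $x$ or $y$ takes a bounded number of these operations. The size of the system is thus at most proportional to $n$ plus the number of instructions. Every entry of a trajectory is determined by the inputs, and it is zero when they are zero.

*Step 2: many operators from two.* Let $N=n+m$ and put
$$\hat x=(N+2)(4x-I),\qquad \hat y=(N+2)(4y-I).$$
By Lemma 4.3, any two self-adjoint operators of norm at most $N+2$ on a finite-dimensional space are the restrictions of $\hat x,\hat y$ in some representation. Define
$$p_k=\prod_{\substack{0\le l\le N+1\\ l\ne k}}\frac{\hat x-lI}{k-l}\quad(0\le k\le N+1),\qquad g_k=p_0\,\hat y\,p_{N+1}\,\hat y\,p_k\,\hat y\,p_0\quad(1\le k\le N).$$
All factors are self-adjoint, so $g_k^*$ is the reversed product. Applying $g_k$ or $g_k^*$ to a vector takes $O(N)$ instructions.

Let $T_1,\dots,T_N$ be any contractions on a finite-dimensional space $\mathcal L_0$. Put $\mathcal L=\mathcal L_0^{N+2}$, with blocks numbered $0,\dots,N+1$. Let $\hat x_0$ be $k$ times the identity on block $k$. Let $\hat y_0$ have the blocks
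$$(\hat y_0)_{0k}=(\hat y_0)_{k0}=I\quad(1\le k\le N+1),\qquad (\hat y_0)_{N+1,k}=T_k,\quad(\hat y_0)_{k,N+1}=T_k^*\quad(1\le k\le N),$$
and zeros elsewhere. Both operators have norm at most $N+2$.

In a representation realizing them, $p_k$ restricts on $\mathcal L$ to the projection onto block $k$. Therefore $g_k$ and $g_k^*$ act on block $0$ as $T_k$ and $T_k^*$.

*Step 3: the program.* Write $\zeta=(\zeta_1,\dots,\zeta_n)^T$. The program computes
$$h=\sum_{k=1}^ng_k\zeta_k,\qquad h_i=\sum_{k=1}^ng_k(F_i\zeta)_k\quad(1\le i\le m),$$
and checks
$$g_k^*g_l\zeta_b=\delta_{kl}\zeta_b\qquad(1\le k,l,b\le n), \tag{A.1}$$
$$g_{n+i}(h+h_i)=h-h_i,\qquad g_{n+i}^*(h-h_i)=h+h_i\qquad(1\le i\le m). \tag{A.2}$$
Its length is polynomial in $n+m$. Its constants are the entries of the $F_i$ and rational numbers with $O(\log(N+2))$ bits.

Suppose that the checks hold in some representation, and let $Z_0=\operatorname{Gr}(\zeta)$. By (A.1),
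$$\langle h_i,h\rangle=\sum_{k=1}^n\langle(F_i\zeta)_k,\zeta_k\rangle=\operatorname{tr}(F_iZ_0)\in\mathbb R. \tag{A.3}$$
By (A.2),
$$\|h-h_i\|^2=\langle g_{n+i}(h+h_i),h-h_i\rangle=\|h+h_i\|^2 .$$
Hence $\operatorname{tr}(F_iZ_0)=0$ for all $i$, that is, $Z_0\in\mathcal C$.

Conversely, let $Z_0\in\mathcal C$. Choose $f_1,\dots,f_n\in\mathbb C^n$ with Gram matrix $Z_0$. With the standard basis $e_1,\dots,e_n$, put
$$\mathcal L_0=\mathbb C^n\otimes\mathbb C^n,\qquad \zeta_b=e_1\otimes f_b,\qquad T_k=e_ke_1^T\otimes I\quad(1\le k\le n).$$
Then (A.1), and hence (A.3), holds with $T_k$ in place of $g_k$. It follows that $\|h+h_i\|=\|h-h_i\|$. Choose a unitary map $T_{n+i}$ of $\mathcal L_0$ taking $h+h_i$ to $h-h_i$. By Step 2 there is a representation in which these inputs, placed in block $0$, pass all checks.

By Step 1 and Lemma 2.2, the leading $n\times n$ blocks of $Z_v$, for $Z\in\mathcal K$, are therefore exactly the elements of $\mathcal C$. If this block is zero, the inputs are zero, so the whole trajectory is zero and $Z=0$. ∎
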